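# The Cost of Fast Learning in Fuzzy ART: On Uniform Inputs at High Vigilance, Slow Recoding Nearly Covers the Cube with Exponentially Fewer Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**—With complement coding and vigilance $\rho=1-\delta$, a Fuzzy ART category is a box of volume at most $\delta^M$ in the $M$-dimensional unit cube. We ask how many boxes the algorithm spends on covering the cube, compared with the benchmark $\delta^{-M}$. Inputs are independent and uniform, $M\to\infty$, and a node is committed only when no category resonates, as in the standard algorithm for $\rho>1/2$. At every vigilance in $(0,1)$, and whichever resonating category is chosen, fast learning exceeds the benchmark by an exponential factor. For $\rho$ near 1, it commits on the order of $(1.03/\delta)^M$ categories while covering a vanishing fraction of the cube. Nearly all of them have volume about $(e^{-\gamma}\delta)^M$, where $\gamma$ is Euler's constant. We also prove upper bounds for covering within an arbitrarily small fixed tolerance, at sufficiently high vigilance. About $(4/(e\delta))^M$ inputs suffice with fast learning, and about $((1-\beta)\delta)^{-M}$ with fast commitment and slow recoding at rate $\beta$. In this regime a small learning rate needs exponentially fewer inputs and categories than fast learning.

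**Keywords**—Adaptive resonance theory, Fuzzy ART, Complement coding, Fast learning, Slow recoding, Category proliferation, Covering.

## 1. INTRODUCTION: HOW MANY BOXES DOES FUZZY ART SPEND?

Fuzzy ART was introduced by Carpenter, Grossberg, and Rosen (1991). They used complement coding to remove the erosion of weights described by Moore (1989), and showed that each category then becomes a growing box. Vigilance limits the sum of its sides to $M(1-\rho)$. In their simulation, eight rectangles cover the unit square under uniform random inputs. They also proposed a fast-commit slow-recode option as a defense against noise.

This paper asks what becomes of that simulation in high dimension. Put $\delta=1-\rho$. The admissible box of largest volume is a cube of side $\delta$, and when $1/\delta$ is an integer, $\delta^{-M}$ such cubes tile the input space. Does Fuzzy ART come close to this number?

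The answer depends on the learning rate. In high dimension, the second input coded by a category usually lies almost as far from the first as vigilance permits. Fast learning therefore spends the whole size allowance in one step. The resulting sides are very unequal, so the volume is small, and the box can never be reshaped. Slow recoding divides the allowance among roughly $1/\beta$ inputs, which evens out the sides.

This picture ignores the competition among exponentially many categories, and it ignores rare boxes of unusually large volume. Taking both into account, we prove the following for uniform inputs as $M\to\infty$, under the search assumption of Section 2.

1. For each $\rho\in(0,1)$ there is $c>1$ such that fast learning commits on the order of $(c/\delta)^M$ categories while covering a vanishing fraction of the cube. This remains true if points within a small tolerance of a box count as covered. For $\rho$ near 1, one may take $c=1.03$.
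2. Fix a positive tolerance and $\varepsilon>0$, and let $\rho$ be close enough to 1. Then $((\kappa+\varepsilon)/\delta)^M$ inputs bring almost the whole cube within that tolerance of a box. Here $\kappa=4/e$ for fast learning and $\kappa=1/(1-\beta)$ for slow recoding.
3. For $\rho$ near 1, almost all the categories in the first statement fall short of the largest admissible volume by a factor of about $e^{\gamma M}\approx1.78^M$.

Section 2 specifies the model, and Section 3 proves the lower bound. Sections 4 and 5 reduce upper bounds to a calculation for one category in one dimension. Section 6 carries out that calculation. Section 7 finds the volume of a typical category. Section 8 compares the results with earlier work and lists what remains open.

## 2. SUMMARY OF THE MODEL

**Inputs:** The vectors $a^{(1)},a^{(2)},\dots$ are independent and uniform on $Q=[0,1]^M$. Each $a$ is presented as $I=(a,1-a)$. The $\ell_1$ norm is written $|\cdot|$, and $d(a,R)$ is the $\ell_1$ distance from $a$ to a set $R$. Logarithms are natural.

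**Resonance:** A committed weight vector $w=(u,1-v)$ represents the box $R$ with corners $u\le v$ and size $|R|=|v-u|$. Since $|I\wedge w|=M-|R|-d(a,R)$, the vigilance test $|I\wedge w|\ge\rho M$ holds exactly when $a$ lies in

$$A(R)=\{x:\ |R|+d(x,R)\le D\},\qquad D=M\delta. \tag{1}$$

**Learning:** A new category is the single point that committed it, called its *seed*. Afterward $w$ is replaced by $\beta(I\wedge w)+(1-\beta)w$, where $0<\beta\le1$. Thus each face of $R$ that the input lies beyond moves the fraction $\beta$ of the way toward it, and $|R|$ increases by $\beta\,d(a,R)$. Boxes only grow, and their sizes never exceed $D$. Fast learning is the case $\beta=1$.

**Search assumption:** Nodes are in unlimited supply, and a new one is committed exactly when no committed category resonates. Otherwise the winner may be any measurable function of the input and of the resonating boxes, listed in order of commitment.

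This includes the standard choice function $|I\wedge w|/(\alpha+|w|)$ for any fixed $\alpha\ge0$, when $\rho>1/2$ and $M$ is large. A resonating category then scores at least $\rho M/(\alpha+M)$, which exceeds the score $M/(\alpha+2M)$ of an uncommitted node. For $\rho\le1/2$ the same holds if the initial weights exceed $1/(2\rho)$, an option provided by Carpenter et al. (1991).

**Covering:** Fix a tolerance $0<\eta<1$. A point $x$ is *near* $R$ if $d(x,R)\le\eta D$. Equivalently, $w$ fails to be a fuzzy subset of the coded input by at most $\eta D$ in norm. Let $R^\eta$ be the set of such points. After $n$ inputs, let $N_n$ be the number of categories and $V_n$ the volume of the points of $Q$ that are near some box.

Unless stated otherwise, limits are taken as $M\to\infty$ with $\rho,\beta,\eta$ fixed. Random quantities converge in probability.

**The benchmark:** Let $R$ have sides $s_1,\dots,s_M$. Integrating $e^{-d(x,R)/b}$ over $\mathbb R^M$ gives, for all $b>0$ and $r\ge0$,

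$$\operatorname{vol}\{x:\ d(x,R)\le r\}\le e^{r/b}\prod_i(s_i+2b). \tag{2}$$

Take $r=\eta D$ and $b=\delta\sqrt\eta$. If $|R|\le D$, the inequality of arithmetic and geometric means yields

$$\operatorname{vol}R^\eta\le(\delta e^{\sqrt\eta})^M\prod_i\left(s_i/\delta+2\sqrt\eta\right)\le(\delta e^{3\sqrt\eta})^M. \tag{3}$$

Any method therefore needs at least $\frac12(\delta e^{3\sqrt\eta})^{-M}$ admissible boxes to be near half of $Q$. On the other hand, $\lceil1/\delta\rceil^M$ cubes cover $Q$ exactly.

**Counting categories:** Let $F_t$ be the set of points of $Q$ that resonate with no category just before $a^{(t)}$ is presented. Let $L_n$ count those of the first $n$ inputs that are near no box on arrival. Each such input either commits a node or enlarges a box by more than $\beta\eta D$. Hence $L_n\le(1+1/(\beta\eta))N_n$.

Both $N_n-\sum_{t\le n}\operatorname{vol}F_t$ and $L_n-\sum_{t\le n}(1-V_{t-1})$ are martingales with variance at most $n$. Since $V_t$ is nondecreasing, whenever $n\to\infty$ we have

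$$\frac{N_n}{n}=\frac1n\sum_{t\le n}\operatorname{vol}F_t+o(1)\ \ge\ \frac{\beta\eta}{1+\beta\eta}(1-V_n)-o(1). \tag{4}$$

Until the cube is nearly covered, a fixed fraction of all inputs commit new nodes.

## 3. FAST LEARNING WASTES AN EXPONENTIAL FACTOR

Let $\beta=1$. A *point category* is one that has coded only its seed. Let $\mathcal P$ be the set of seeds of the point categories at a given time. Any two of them are more than $D$ apart, because the later one did not resonate with the earlier.

A category can become nearly a cube only if its second input falls in a small neighborhood of its seed. We show that $\mathcal P$ is too sparse for this to happen often.

**The second input limits the final volume:** For a parameter $\lambda\in[1,2]$, put

$$f(s)=\sup_{t\ge s}\,te^{\lambda(1-t)},\qquad \Phi(a,x)=\prod_i f(|a_i-x_i|/\delta).$$

Suppose that $R$ contains $a$ and $x$ and that $|R|\le D$. The factors $t_i=s_i/\delta+2\sqrt\eta$ in eqn (3) satisfy $t_i\ge|a_i-x_i|/\delta$ and $\sum_i(t_i-1)\le2M\sqrt\eta$. Hence $\prod_it_i\le e^{4M\sqrt\eta}\Phi(a,x)$, and

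$$\operatorname{vol}R^\eta\le(\delta e^{5\sqrt\eta})^M\,\Phi(a,x). \tag{5}$$

**Reduction to packing:** Below we find $\lambda$, constants $q<1$ and $p\ge1$, and sets $G\subset Q$ such that, for large $M$ and every possible $\mathcal P$,

$$\operatorname{vol}(Q\setminus G)\le q^M,\qquad \sum_{a\in\mathcal P\cap G}\int_Q\Phi(a,x)^p\,dx\le q^{pM}. \tag{6}$$

Assume this for now. Define $\Phi_t=\Phi(a,a^{(t)})$ if $a^{(t)}$ is coded by a point category with seed $a\in G$, and $\Phi_t=0$ otherwise. By eqn (6), $E\Phi_t^p\le q^{pM}$, so $E\Phi_t\le q^M$.

There are three kinds of category. For those with seed in $G$ that have coded a second input, use eqn (5). For those with seed outside $G$, use the last bound in eqn (3). For point categories, use the first bound in eqn (3) with all $s_i=0$. Summing gives

$$EV_n\le n\,(\delta e^{5\sqrt\eta})^M\left[2q^M+(2\sqrt\eta)^M\right]. \tag{7}$$

**A packing inequality:** We use the averaging argument of Blichfeldt (1929) and Plotkin (1960), in the form familiar from the Elias–Bassalygo bound (Bassalygo, 1965). Let $Z,Z'$ be independent copies of a real random variable with $E|Z-Z'|=\delta$. Put

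$$\psi(z)=E|z-Z|,\qquad \Psi(z_1,\dots,z_M)=\sum_i\psi(z_i).$$

Then, for every $x\in\mathbb R^M$ and $\varepsilon>0$,

$$\#\{a\in\mathcal P:\ \Psi(x-a)\le(1-\varepsilon)D\}\le\frac1{2\varepsilon}. \tag{8}$$

To prove this, recall that for independent copies $X,X'$ of another integrable variable,

$$2E|X-Z|-E|X-X'|-E|Z-Z'|=2\int\big(\Pr[X\le y]-\Pr[Z\le y]\big)^2dy\ge0 .$$

Suppose that eqn (8) counts $m\ge1$ seeds. Choose $a$ uniformly among them, take $X=x_i-a_i$, and sum over $i$. Since distinct seeds are more than $D$ apart,

$$(1-1/m)D\le2(1-\varepsilon)D-D,$$

which is eqn (8).

**Arbitrary vigilance:** Let $Z$ be uniform on $[-3\delta/2,3\delta/2]$. On that interval, $\psi(z)=3\delta/4+z^2/(3\delta)$. Write $\ell_r(y)$ for the length of $[y-r,y+r]\cap[0,1]$.

Choose $x$ uniformly among the points of $Q$ that are within $1.2\delta$ of $a$ in every coordinate. Then $E(x_i-a_i)^2\le0.48\delta^2$, so $E\Psi(x-a)\le0.91D$. By Markov's inequality, $\Psi(x-a)\le0.95D$ with probability at least $1/25$. Integrating eqn (8) over $Q$, with $\varepsilon=0.05$, gives

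$$\sum_{a\in\mathcal P}\prod_i\ell_{1.2\delta}(a_i)\le250. \tag{9}$$

The function $g=\log(\ell_{1.2\delta}/\ell_\delta)$ is bounded and nonnegative on $[0,1]$. It is positive near 0 because $\delta<1$. Let $2\mu>0$ be its mean, and set $G=\{a:\sum_ig(a_i)\ge\mu M\}$. By Hoeffding's inequality, $Q\setminus G$ has exponentially small volume.

Take $\lambda=1$. Then $f=1$ on $[0,1]$, and $f(s)=se^{1-s}<1$ for $s>1$. Since $\ell_\delta\ge\delta$, a sufficiently large $p$ gives

$$\int_0^1f(|y-z|/\delta)^p\,dz\le\ell_\delta(y)\Big(1+2\int_1^\infty f^p\Big)\le e^{\mu/2}\ell_\delta(y).$$

By eqn (9), the sum in eqn (6) is at most $250e^{-\mu M/2}$. Thus eqn (6) holds for some $q<1$ that depends only on $\rho$.

**High vigilance:** Now let $Z$ have the logistic density $1/(2\delta\cosh^2(z/\delta))$. It satisfies $E|Z-Z'|=\delta$ and has differential entropy $\log(e^2\delta/2)$.

The function $\psi$ is even and strictly increasing in $|z|$. By scaling, $E\psi(0.995Z)=(1-2\varepsilon)\delta$ for an absolute constant $\varepsilon>0$. The entropy of $0.995Z$ exceeds $\log(3.675\delta)$. Apply the law of large numbers to $\psi$ and to the log density, for $M$ independent copies of $0.995Z$. For large $M$ this gives

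$$\operatorname{vol}\{z:\Psi(z)\le(1-\varepsilon)D\}\ge(3.67\delta)^M.$$

Since $\Psi(z)\ge|z|$, the translates of this set by points of $\mathcal P$ lie within distance $D$ of $Q$. By eqn (2) with $b=\sqrt\delta$, that neighborhood of $Q$ has volume at most $e^{3M\sqrt\delta}$. For small $\delta$ and large $M$, eqn (8) therefore gives

$$\#\mathcal P\le(3.65\,\delta)^{-M}.$$

Take $p=5$ and $\lambda=6/5$. The supremum defining $f$ is attained at $\max(s,1/\lambda)$, so

$$\int_{\mathbb R}f(|z|)^5dz=2e\Big(\frac56\Big)^6\Big(1+\int_0^\infty(1+y)^5e^{-5y}dy\Big)=2e\Big(\frac56\Big)^6(1.70208)<3.1 .$$

As $3.65/3.1>1.033^5$, eqn (6) holds with $G=Q$ and $q=1/1.033$.

In either case, choose $\eta>0$ and $c>1$ with $2\sqrt\eta\le q$ and $cqe^{5\sqrt\eta}<1$. Equations (7) and (4) then prove the following.

**THEOREM 1 (Cost of Fast Learning):** *In the model of Section 2, let $\beta=1$ and $0<\rho<1$. There are $c>1$ and $\eta>0$, depending only on $\rho$, such that after $n=\lfloor(c/\delta)^M\rfloor$ inputs*

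$$V_n\to0\qquad\text{and}\qquad\Pr[N_n\ge\eta n/2]\to1 .$$

*If $\rho$ is sufficiently close to 1, one may take $c=1.03$ and $\eta=10^{-7}$.*

In particular, the union of the boxes themselves has vanishing volume at that time.

## 4. FINDING PRESCRIBED PATTERNS IN ARBITRARY SETS

For upper bounds we need inputs that lie in the sets $F_t$ and have prescribed positions relative to one another. We will use nothing about these sets except their volumes.

Let $X_0=0$, and let $(X_1,\dots,X_m)$ be a real random vector with density $\pi$. Suppose that $\log\pi(X)$ is integrable, and put $H=-E\log\pi(X)$. Fix finitely many continuous *test functions* $\phi$ on $\mathbb R^{m+1}$. Each must be invariant under a common translation or reflection of its arguments, and $\phi(X)=\phi(X_0,\dots,X_m)$ must be integrable.

**LEMMA (Transfer):** *Let $\varepsilon>0$. For every sufficiently small scale $s>0$, there are $\theta>0$ and, for each $M$, a probability law $\Pi$ on tuples $(x^{(0)},\dots,x^{(m)})\in Q^{m+1}$ with the following properties.*

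*(i) For all measurable sets $G_0,\dots,G_m\subset Q$,*

$$\Pi(G_0\times\dots\times G_m)\ge\prod_j(\operatorname{vol}G_j)^{1/\theta}.$$

*(ii) With $\Pi$-probability tending to 1, the density of $\Pi$ at the tuple is at most $(s^me^{H-\varepsilon})^{-M}$, and every test function satisfies*

$$\frac1M\sum_i\phi\big(x^{(0)}_i/s,\dots,x^{(m)}_i/s\big)\le E\phi(X)+\varepsilon .$$

We construct the law of one coordinate in three steps and then take $M$ independent copies.

**Truncation:** Condition on the event that $\pi(X)\le L$ and all $|X_j|\le L$. By dominated convergence, a large $L$ changes $H$ and each $E\phi(X)$ by less than $\varepsilon/4$.

**Folding:** Let $U$ be uniform on $[0,2)$ and independent of $X$. Let $\xi_j$ be the distance from $U+sX_j$ to the nearest even integer. Each $\xi_j$ is uniform on $[0,1]$.

Take $s<1/(2L)$. Unless $U$ is within $Ls$ of an integer, which has probability $2Ls$, the vector $\xi/s$ is a translate of $X$ or of $-X$. In all cases $|\xi_j-\xi_0|\le Ls$, so $\phi(\xi/s)$ is bounded independently of $s$. For small $s$, folding therefore changes each test mean by less than $\varepsilon/4$.

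Given $U$, the entropy of $(\xi_1,\dots,\xi_m)$ is that of the truncated $X$ plus $m\log s$, outside the exceptional case. In the exceptional case the conditional density is $O(s^{-m})$, since each $\xi_j$ has at most two preimages. Now $\xi_0$ is a uniform variable determined by $U$, and conditioning cannot increase entropy. For small $s$, the joint entropy of $\xi$ is therefore at least $H+m\log s-\varepsilon/2$.

**Resampling:** Independently replace each $\xi_j$, with probability $\theta$, by a fresh uniform variable. This operation preserves the uniform law on $[0,1]^{m+1}$, so it cannot lower entropy. With $s$ fixed, each $\phi(\cdot/s)$ is bounded on that cube. A small $\theta$ therefore changes each test mean by less than $\varepsilon/4$. Property (ii) follows from the law of large numbers.

**Proof of property (i):** We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz, and Sen (2013). On a finite product probability space, let $K_\theta$ be the operator that resamples each coordinate independently with probability $\theta$. For positive $f$ and $q<p<1$, their theorem states that

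$$\|K_\theta f\|_q\ge\|f\|_p\qquad\text{whenever}\qquad 1-\theta\le\frac{1-p}{1-q}.$$

Here $\|\cdot\|_0$ is the geometric mean. Take $q=0$ and $p=\theta$, and let $f$ decrease to the indicator of a union $G$ of grid cells in $Q$. This gives

$$\int_Q\log K_\theta1_G\ge\theta^{-1}\log\operatorname{vol}G .$$

Before resampling, the $m+1$ points $\xi^{(j)}$ are each uniform on $Q$. Given these points, the resampled points are independent. By Jensen's inequality,

$$\Pi\Big(\prod_jG_j\Big)=E\prod_jK_\theta1_{G_j}(\xi^{(j)})\ge\exp\sum_j\int_Q\log K_\theta1_{G_j}.$$

This proves (i) for unions of grid cells. All marginals of $\Pi$ are uniform, so approximation in volume extends (i) to measurable sets. The lemma is proved.

## 5. COVERING BY UNDISTURBED CATEGORIES

Suppose that a few inputs are inserted into a run, and that they resonate with no existing category. Suppose also that no original input resonates with the box they build. That box then develops as if it were alone, whatever the choice function. We show that if much of the cube stayed uncovered for too long, such insertions would be impossibly numerous.

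**Plans:** A *plan* of length $k\ge1$ consists of numbers $b_0,\dots,b_{k-1}>0$ and integrable real variables $X_0=0,X_1,\dots,X_{k+1}$, with density and entropy $H$ as in Section 4. Let $J_0=\{0\}$. For $1\le j\le k$, let $J_j$ be the interval obtained when $J_{j-1}$ learns $X_j$ at rate $\beta$. Let $S_j$ be the length of $J_j$, and put

$$h_j=\frac{1-ES_j}{b_j}+E\log(S_j+2b_j),\qquad \Lambda=\sum_{j<k}h_j-H. \tag{10}$$

We require that $X_{k+1}\in J_k$ and that, for $0\le j<k$,

$$E\big[S_j+d(X_{j+1},J_j)\big]\le1,\qquad \Lambda+h_j\ge0. \tag{11}$$

The number $\Lambda$ is the *cost* of the plan.

**Realizing a plan in the cube:** Fix $0<\varepsilon\le\eta$. Apply the Transfer Lemma with $m=k+1$ and $s=\delta/(1+\varepsilon)$, which is possible for small $\delta$. The test functions are $d(X_{k+1},J_k)$ and, for $j<k$,

$$S_j+d(X_{j+1},J_j),\qquad \log(S_j+2b_j)-S_j/b_j .$$

Let $B_j$ be the box built by a lone category from $x^{(0)},\dots,x^{(j)}$. Call a tuple *typical* if it satisfies property (ii). For a constant $C\ge1$ depending only on the plan, typical tuples have the following properties.

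- (a) $x^{(j+1)}\in A(B_j)$ for $j<k$.
- (b) $x^{(k+1)}$ is near $B_k$.
- (c) $\operatorname{vol}A(B_j)\le(\delta e^{h_j+C\varepsilon})^M$ for $j<k$.
- (d) The density of $\Pi$ is at most $(\delta^{k+1}e^{H-C\varepsilon})^{-M}$.

Property (a) follows from eqn (11) and $(1+\varepsilon)Ms=D$. Property (b) follows from $\varepsilon Ms\le\eta D$. Property (c) is eqn (2) with $b=sb_j$ and $r=D-|B_j|$. Property (d) uses $s\ge\delta e^{-\varepsilon}$.

Set

$$\tau_j=\left\lfloor(\delta e^{h_j+2C\varepsilon})^{-M}\right\rfloor,\qquad n=\left\lceil\big(e^{\Lambda+(2k+2)C\varepsilon}/\delta\big)^M\right\rceil. \tag{12}$$

For small $\delta$, eqn (11) gives $1\le\tau_j\le n$. We claim that $V_n\to1$.

**Times for insertion:** Let $Y$ be the set of points of $Q$ near no box at time $n$. If the claim fails, eqn (4) gives a constant $\zeta>0$ with the following property for infinitely many $M$. With probability at least $\zeta$, we have $\operatorname{vol}Y\ge\zeta$, and the set

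$$\mathcal T=\{t\le n:\ \operatorname{vol}F_t\ge\zeta\}$$

has at least $\zeta n$ elements. Call such a run *unfinished*.

A *schedule* is a sequence $1\le t_0\le\dots\le t_k\le n$ with $t_{j+1}-t_j<\tau_j$. There are at most $W=n\prod_{j<k}\tau_j$ schedules.

In an unfinished run, at least a fixed multiple of $W$ schedules lie in $\mathcal T$. To see this, put $\nu=\zeta/(4k)$ and $\mathcal T_k=\mathcal T$. Working downward, let $\mathcal T_j$ consist of those $t\in\mathcal T_{j+1}$ for which $[t,t+\tau_j)$ contains at least $\nu\tau_j$ elements of $\mathcal T_{j+1}$.

In any block of $\tau_j$ consecutive times, fewer than $\nu\tau_j$ elements are discarded, since they all lie in the window of the first discarded one. Each step thus discards at most $2\nu n$ elements, and $\#\mathcal T_0\ge\zeta n/2$. Choosing $t_j\in\mathcal T_j$ successively gives at least $(\zeta/2)\nu^kW$ schedules.

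**Successful insertions are numerous:** Given the run, a schedule and a tuple form a *success* if the tuple is typical and

1. $x^{(j)}\in F_{t_j}$ for $j\le k$, and $x^{(k+1)}\in Y$;
2. for each $j<k$, no input $a^{(t)}$ with $t_j\le t<t_{j+1}$ lies in $A(B_j)$.

For a schedule in $\mathcal T$ in an unfinished run, the first condition has $\Pi$-probability at least $\zeta^{(k+2)/\theta}$. Atypical tuples have $\Pi$-probability $o(1)$. For any fixed schedule and typical tuple, the probability over runs that the second condition fails is at most $ke^{-C\varepsilon M}$, by (c) and eqn (12). Therefore

$$\sum_{\text{schedules}}E\,\Pi(\text{success})\ \ge\ \Big(\tfrac12\zeta^2\nu^k\zeta^{(k+2)/\theta}-o(1)\Big)W\ \ge\ c_1W$$

for a constant $c_1>0$ and large $M$. Property (d) converts this to Lebesgue measure on $Q^{k+2}$:

$$\sum_{\text{schedules}}E\operatorname{vol}(\text{success})\ \ge\ c_1W(\delta^{k+1}e^{H-C\varepsilon})^M\ \ge\ c_12^{-k}e^{C\varepsilon M}. \tag{13}$$

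**Successful insertions exclude one another:** We now show that the left side of eqn (13) is at most 1. The argument is a discrete version of the insertion identity of Mecke (1967).

Fix a schedule, and let the $x^{(j)}$ be uniform, independent of one another and of the run. The term for this schedule is then the probability of success. For $j=0,\dots,k$ in turn, insert $x^{(j)}$ immediately before $a^{(t_j)}$. The merged sequence consists of $n+k+1$ independent uniform inputs, and $y=x^{(k+1)}$ is an independent uniform test point. Their joint law does not depend on the schedule.

Consider the merged run in the event of success. The input $x^{(0)}$ commits a node. By the second condition, the original inputs before $a^{(t_k)}$ do not resonate with that node. They are therefore processed as in the original run. By the first condition and (a), each of $x^{(1)},\dots,x^{(k)}$ resonates with the new node and with no other. Using (b) and $y\in Y$, we conclude that success implies the following event:

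> The inputs in positions $t_0,t_1+1,\dots,t_k+k$ are the first $k+1$ coded by some category. Immediately after the last of them, that category is the only one whose box is near $y$.

For a given merged sequence and test point, this event holds for at most one schedule. Indeed, different schedules would identify different categories. Two categories cannot each be the only one near $y$ at some time, because boxes never shrink.

The probabilities therefore sum to at most 1. This contradicts eqn (13) and proves the claim. Since $\varepsilon$ can be taken arbitrarily small, we have shown the following.

**PROPOSITION (Plans):** *Suppose that a plan of cost $\Lambda$ exists for the learning rate $\beta$. Fix $\varepsilon>0$ and a positive tolerance $\eta$. For all sufficiently small $\delta$, we have $V_n\to1$ when $n\ge(e^{\Lambda+\varepsilon}/\delta)^M$.*

## 6. FAST LEARNING AND SLOW RECODING COMPARED

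**A plan for fast learning:** Take $k=1$ and $b_0=1$. Let $X_1$ have density $2|z|e^{-2|z|}$, so that $E|X_1|=1$. Let $X_2$ be uniform between 0 and $X_1$.

The joint density on its support is $2e^{-2|X_1|}$. Hence $H=2-\log2$, while $h_0=1+\log2$. Equation (11) holds, and

$$\Lambda=\log(4/e). \tag{14}$$

**A plan for slow recoding:** Let $\beta<1$ and $k\ge2$. Given the plan up to step $j<k$, put $\sigma_j=1-ES_j$, and choose $b_j$ to solve

$$E\frac{2b_j^2}{S_j+2b_j}=\sigma_j .$$

The left side increases continuously from 0. At $b_j=1$ it is at least $2/(3-\sigma_j)\ge\sigma_j$, by Jensen's inequality. Thus $0<b_j\le1$ whenever $\sigma_j>0$, and $b_0=1$.

Given the past, let $X_{j+1}$ have density

$$\frac{e^{-d(x,J_j)/b_j}}{S_j+2b_j}.$$

With probability $2b_j/(S_j+2b_j)$ it falls outside $J_j$, at an exponential distance of mean $b_j$. Therefore $Ed(X_{j+1},J_j)=\sigma_j$. This proves the first part of eqn (11) and gives $\sigma_j=(1-\beta)^j$ by induction.

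Finally, let $X_{k+1}$ be uniform on $J_k$. Since $S_k\ge S_1$ and $S_1/\beta$ is a standard exponential variable, $\log S_k$ is integrable. For $j<k$, the conditional entropy of $X_{j+1}$ is exactly $h_j$. Equation (10) thus reduces to

$$\Lambda=-E\log S_k .$$

The second part of eqn (11) follows by taking expectations in

$$\log S_k\le\log(S_j+2b_j)+\frac{S_k-S_j}{2b_j}$$

and using $E(S_k-S_j)\le\sigma_j$.

**The sides become nearly equal:** For $u>0$, the conditional expectation of $e^{-u(S_{j+1}-S_j)/\beta}$ given the past is

$$1-\frac{2b_j}{S_j+2b_j}\cdot\frac{ub_j}{1+ub_j}.$$

This is an increasing function of $S_j$, with mean $1-\sigma_ju/(1+ub_j)$. The function $e^{-uS_j/\beta}$ is decreasing, so the two have nonpositive covariance. Using $b_j\le1$, we obtain

$$Ee^{-uS_k/\beta}\le\frac1{1+u}\exp\Big(-\frac{\lambda u}{1+u}\Big),\qquad \lambda=\sum_{j=1}^{k-1}(1-\beta)^j .$$

Now use the identity $\log z=\int_0^\infty(e^{-u}-e^{-uz})\,du/u$, and substitute $y=u/(1+u)$ in the second term:

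$$E\log\frac{S_k}{\beta}\ \ge\ \lim_{r\downarrow0}\left[\int_r^\infty e^{-u}\frac{du}{u}-\int_{r/(1+r)}^1e^{-\lambda y}\frac{dy}{y}\right]\ \ge\ \log\lambda .$$

For the last step, extend the second integral to infinity. It follows that

$$e^\Lambda\le\frac1{\beta\lambda}=\frac1{1-\beta-(1-\beta)^k}. \tag{15}$$

Choose $k$ large, and apply the Proposition to eqns (14) and (15).

**THEOREM 2 (Approximate Covering):** *In the model of Section 2, fix $0<\beta\le1$, $\varepsilon>0$, and a positive tolerance $\eta$. Let $\kappa=4/e$ if $\beta=1$, and $\kappa=1/(1-\beta)$ otherwise. If $\rho$ is sufficiently close to 1, depending on $\beta,\varepsilon,\eta$, then*

$$V_n\to1\qquad\text{for}\qquad n=\left\lceil\big((\kappa+\varepsilon)/\delta\big)^M\right\rceil .$$

At that time there are at most $n$ categories. By eqn (3), no method can improve the base 1 that slow recoding approaches as $\beta,\varepsilon,\eta\to0$. Since $35/34<1.03$, Theorems 1 and 2 also separate the two learning modes.

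**COROLLARY (Slow Recoding Finishes First):** *Fix $0<\beta\le1/35$ and $0<\eta\le10^{-7}$, and let $\rho$ be sufficiently close to 1. In the model of Section 2, with probability tending to 1, slow recoding reaches $V_n\ge0.99$ using exponentially fewer inputs and categories than fast learning uses to reach $V_n\ge0.01$.*

## 7. THE VOLUME OF A TYPICAL CATEGORY

Return to $\beta=1$. Theorem 1 had to allow for rare boxes of large volume. For a typical box, the loss is much greater and its rate can be found exactly as $\rho\to1$. Fix $\varepsilon_0>0$, and put $\Omega=(2e\delta)^M$.

**Most displacements give the same volume:** Call a vector $z$ with $|z|\le D$ *regular* if every box of size at most $D$ that contains 0 and $z$ has volume in

$$\left[(\delta e^{-\gamma-\varepsilon_0})^M,\ (\delta e^{-\gamma+\varepsilon_0})^M\right]. \tag{16}$$

Give $z$ the density $(2\delta)^{-M}e^{-|z|/\delta}$. The numbers $y_i=|z_i|/\delta$ are then independent standard exponential variables, with $E\log y_i=-\gamma$. Choose $b>0$ so small that $E\log(y_i+b)<-\gamma+\varepsilon_0/2$.

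By Chernoff's bound, there is $c_0\in(0,1)$, depending only on $\varepsilon_0$, such that for large $M$ the following hold with probability at least $1-e^{-c_0M}$:

$$\frac1M\sum_i\log y_i\ge-\gamma-\varepsilon_0,\qquad \frac1M\sum_i\log(y_i+b)\le-\gamma+\frac{\varepsilon_0}2,\qquad \frac1M\sum_iy_i\ge1-\frac{b\varepsilon_0}2 .$$

If $|z|\le D$, they imply that $z$ is regular. The first gives the lower bound in eqn (16). For the upper bound, let the box have sides $\delta t_i$, where $t_i\ge y_i$ and $\sum_it_i\le M$, and sum the inequalities

$$\log t_i\le\log(y_i+b)+(t_i-y_i)/b.$$

On $\{|z|\le D\}$ the chosen density is at least $1/\Omega$. The irregular vectors therefore occupy volume at most $\Omega e^{-c_0M}$.

**Most seeds have room around them:** Put $\varepsilon=c_0/4$. For $F\subset Q$, call $a\in F$ *cramped* if

$$\operatorname{vol}\{x\in F:\ |x-a|\le D\}<\Omega e^{-3\varepsilon M}.$$

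For small $\delta$, the cramped points have volume $o(1)$, uniformly in $F$.

Suppose instead that they have volume at least a constant $\zeta>0$ for infinitely many $M$. Apply the Transfer Lemma with $m=1$, density $e^{-|z|}/2$, test function $|X_1-X_0|$, and scale $\delta/(1+\varepsilon)$. The entropy is $\log(2e)$. Hence the pairs of cramped points at distance at most $D$ have volume at least $(\zeta^{2/\theta}-o(1))\,\Omega e^{-2\varepsilon M}$. By the definition of cramped points, that volume is at most $\Omega e^{-3\varepsilon M}$, a contradiction.

Call a seed $a^{(t)}$ *roomy* if it is not cramped in $F_t$. Among $n$ inputs, the expected number of seeds that are not roomy is $o(n)$.

**Few roomy seeds wait at once:** Consider the point categories present at any one time. The sets $\{x\in F_t:|x-a^{(t)}|\le D\}$ belonging to their seeds are disjoint, because a later $F_t$ excludes the resonance region of every earlier surviving point category. At most $e^{3\varepsilon M}/\Omega$ of these seeds are therefore roomy. This number is $o(\delta^{-M})$.

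It follows that the next input joins a roomy point category at an irregular displacement with probability at most

$$\frac{e^{3\varepsilon M}}{\Omega}\cdot\Omega e^{-c_0M}=e^{-\varepsilon M}.$$

For $n\ge\delta^{-M}$, all but an expected $o(n)$ categories have thus coded a second input at a regular displacement. If also $n\le(1.03/\delta)^M$, Theorem 1 and eqn (4) show that $N_n$ is at least a fixed multiple of $n$, with probability tending to 1.

**THEOREM 3 (Typical Volume):** *In the model of Section 2, let $\beta=1$ and $\varepsilon_0>0$, and let $\rho$ be sufficiently close to 1. Suppose that $\delta^{-M}\le n\le(1.03/\delta)^M$. Then the fraction of the $N_n$ categories whose volume lies in the interval (16), at time $n$ and ever afterward, tends to 1 in probability.*

Note that $(4/e)e^{-\gamma}<1$. For small $\varepsilon$ and $\varepsilon_0$, even at the covering time of Theorem 2, the fast-learning categories of this typical volume have vanishing total volume.

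## 8. COMPARISON WITH EARLIER ANALYSES

Mathematical work on Fuzzy ART has established properties of templates, search, and the number of presentations needed for a finite list (Huang, Georgiopoulos, & Heileman, 1995; Georgiopoulos, Dagher, Heileman, & Bebis, 1999). The regions in eqn (1) were studied by Anagnostopoulos and Georgiopoulos (2002). Brito da Silva, Elnabarawy, and Wunsch (2019) survey the field. We know of no earlier exponential separation between the covering costs of the two learning modes.

Williamson (1996) argued that boxes represent noisy or Gaussian-shaped data inefficiently, particularly in high dimension. Theorem 1 identifies a different loss. When $1/\delta$ is an integer, admissible boxes fit the target perfectly, so the excess is caused entirely by learning.

The closest counting results we know concern online unit clustering (Chan & Zarrabi-Zadeh, 2009), where clusters have bounded diameter. For the maximum norm, Dumitrescu and Tóth (2017) showed that the greedy algorithm has unbounded competitive ratio in dimensions two and higher. They also showed that its ratio on integer points is exponential in the dimension. Their inputs are chosen by an adversary. The loss in Theorem 1 arises on independent uniform inputs, from the constraint on the sum of the sides, and no choice among resonating categories avoids it.

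The packing and insertion arguments were credited where they were used. The use of reverse hypercontractivity to find correlated points in arbitrary sets follows Mossel, O'Donnell, Regev, Steif, and Sudakov (2006).

Three matters remain open. First, the base for fast learning at high vigilance and small tolerance is located only between $1.03$ and $4/e\approx1.47$. Second, the upper bounds require a positive tolerance. They do not show that exact covering occurs, or that category creation stops, at the same time. Third, Theorems 2 and 3 give no practical value for the required vigilance or dimension.
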